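# Tree Learning: Non-Binary Hierarchies Need Superlinear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a hierarchical tree on $n$ points from labeled triplets held by two parties. Avdiukhin et al. (2023) showed that binary and non-binary trees obey the same sample and mistake bounds, both near-linear in $n$. We show that this equivalence does not extend to constructing the tree. A binary tree takes $\Theta(n\log n)$ bits of communication. A non-binary tree requires $\tilde\Omega(n^{4/3})$ bits, even with randomness and unlimited interaction, and $\tilde O(n^{3/2})$ bits suffice. For trees of height $d$, up to about $n^{1/3}$, we obtain the tight bound $\tilde\Theta(nd)$. The lower bounds are unconditional and extend to PAC learning, where they separate learners that output a tree from learners that only predict labels.

## 1 Introduction

Hierarchies are often assembled from judgments about three items at a time. Shown a violin, a cello and a trumpet, an annotator marks the trumpet as the odd one out. Shown a violin, a trumpet and a drum, the annotator may answer that there is none. Answers of the second kind are called *fans*, and only a non-binary tree can satisfy them.

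Avdiukhin et al. (2023) proved that fans cost nothing statistically. With or without them, the Natarajan dimension is $n-2$, the Littlestone dimension is $\Theta(n\log n)$, and a consistent tree is found by a top-down procedure. We ask whether such near-linear guarantees also hold for the amount of data that must be moved to build the tree when the labels come from different sources. They do for binary trees, and they fail by a polynomial factor for non-binary trees.

### 1.1 Our Results

Alice and Bob each hold a set of labeled triplets on the same $n$ points. They want a tree satisfying both sets.

**Theorem 1.1** (Informal version of Theorems 4.2, 4.3, C.3 and C.4). *Without fans, constructing a consistent tree takes $\Theta(n\log n)$ bits of communication. With fans, it takes $\Omega(n^{4/3}/\log^{2/3}n)$ and $O(n^{3/2}\log^2 n)$ bits. The latter two bounds also hold for deciding whether a consistent tree exists.*

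The top-down procedure can be simulated with $O(n\log n)$ bits per level. For shallow non-binary trees, no protocol does substantially better.

**Theorem 1.2** (Informal version of Theorems 4.2 and C.2). *Let $d$ lie between a large constant and a small multiple of $(n/\log^2n)^{1/3}$. For labels consistent with a tree of height at most $d$, constructing a tree takes $\Omega(nd)$ and $O(nd\log n)$ bits.*

**PAC learning.** Suppose instead that each party samples from its own distribution. For $\varepsilon$ below a small multiple of $1/\log^2 n$, Theorem 4.2 shows that outputting a tree of error $\varepsilon$ requires
$$\tilde\Omega\big(n\cdot\min(\varepsilon^{-1/4},\,n^{1/3})\big)$$
bits. For binary trees, $O(n\log n)$ bits suffice for every $\varepsilon$.

| Output | Lower bound | Upper bound |
|---|---|---|
| Binary tree | $\Omega(n\log n)$ | $O(n\log n)$ |
| Non-binary tree, height $d$ as above | $\Omega(nd)$ | $O(nd\log n)$ |
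| Non-binary tree | $\Omega(n^{4/3}/\log^{2/3}n)$ | $O(n^{3/2}\log^2n)$ |
| Any predictor of non-binary labels | | $O(n\log^2 n)$, known (Section 1.3) |

*Table 1: Communication in bits. The upper bounds are deterministic and the lower bounds allow randomness.*

### 1.2 Our Techniques

Consistency is certified by a tree, and inconsistency by at most $n-1$ triplets. Both certificates have $O(n\log n)$ bits. Hence the usual approach of embedding a large set disjointness instance cannot prove our bound.

**Fans are inequalities.** Fix a point $o$, and let $h(x)$ be the depth at which $x$ separates from $o$.

**Example.** If $x$ is the odd one out in $(x,x',o)$, then $h(x')>h(x)$. If $(x,\hat x,o)$ and $(x,\hat x,x')$ are both fans, then $h(x')\ge h(x)$.

Weak inequalities may form cycles. A set of points on such cycles can stay together for many levels and then leave all at once.

**Reusing points.** We divide the points into *tracks*. At each level, every track is tested on fresh data. Exactly one track fails and separates from $o$, and finding it costs $\Omega(n)$ bits. Afterwards the surviving tracks must be cleared for the next test, except for a witness that they passed. The locations of these witnesses are stored in a table, in the row indexed by the failing track. The constraints read this row and do the clearing, but the parties cannot use it until they know which track failed. Storing certificates at a hard-to-compute address is the cheat sheet idea of Aaronson, Ben-David and Kothari (2016), brought to communication by Anshu et al. (2016).

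**Upper bounds.** Without fans, each party can describe its own connected components throughout the recursion. With fans, we use halving (Littlestone, 1988) to guess the splits that remove few points, and we check the guesses in batches.

### 1.3 Related Work

The top-down procedure is due to Aho et al. (1981). Without fans it runs in near-linear time (Henzinger et al., 1999; Holm et al., 2001). Fans were treated by Ng and Wormald (1996) and Jansson et al. (2018). Recent work of Arvanitakis et al. (2026a,b) studies learning from quartets and thresholds for random constraints. We know of no earlier polynomially superlinear communication bound for these problems.

Balcan et al. (2012) observed that mistake bounds give protocols. In our setting, the parties take a plurality vote over the remaining trees and exchange a triplet on which it errs. This happens $O(n\log n)$ times, giving the last row of Table 1.

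Kane et al. (2019) bound the communication of proper learning, for binary labels, through the VC dimension and the size of minimal contradictory samples. The corresponding parameters of trees are $O(n)$, so lower bounds of that kind stop at about $n$. Short certificates alone guarantee only $\tilde O(n^2)$ communication (Aho, Ullman and Yannakakis, 1983). Several classical problems with such certificates, including bipartite matching and negative-weight shortest paths, turned out to need just $\tilde O(n)$ bits (Blikstad et al., 2022).

Our inequalities are AND/OR precedence constraints (Möhring et al., 2004), which describe two nested fixed points. Parys (2013) proved a nearly quadratic lower bound for evaluating such fixed points by black-box queries. That model does not cover parties who see their whole inputs.

## 2 Preliminaries

A *tree* on $V$ is a rooted tree with leaf set $V$ whose internal nodes have at least two children. Its *height* is the largest depth of a leaf. Throughout, $n=|V|$.

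**Triplet constraints.** A tree satisfies $[a,b\,|\,c]$ if $\mathrm{LCA}(a,b)$ is strictly below $\mathrm{LCA}(a,c)$. It satisfies the fan $[a|b|c]$ if the three pairs have the same LCA. A set of constraints is *consistent* if some tree satisfies all of them.

**Communication.** Protocols may use public coins and any number of rounds. They must succeed with probability $2/3$, and their output is determined by the transcript and the coins. Cost is the worst-case number of bits sent.

**Definition 2.1** (Distributed PAC learning). Alice and Bob have distributions $\mathcal D_A,\mathcal D_B$ over constraints, all satisfied by one target tree. They must output a tree that violates constraints of total mass at most $\varepsilon$ under $(\mathcal D_A+\mathcal D_B)/2$.

Our lower bound holds even if each party knows its own distribution. Our upper bounds transfer to this setting by running them on sufficiently large samples.

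**Lifting.** *Shares* of a bit are strings $\alpha,\beta\in\{0,1\}^k$, held by Alice and Bob respectively, whose inner product modulo 2 is that bit. Inner product has discrepancy at most $2^{-k/2}$, so the following is a special case of Theorem 1.2 of Chattopadhyay et al. (2021).

**Lemma 2.2** (Chattopadhyay et al.). *There is a constant $\kappa$ with the following property. Let $\mathcal S$ be a search problem on $\{0,1\}^N$, and let $k\ge\kappa\log N$. Suppose a protocol of cost $\Gamma$ solves $\mathcal S$ with error $1/3$ when every input bit is given as shares of length $k$. Then $\mathcal S$ has a randomized decision tree of depth $O(\Gamma/k+1)$ and error at most $1/3+2^{-k/16}$.*

## 3 Rule systems

### 3.1 From rules to triplets

**Definition 3.1.** A *rule system* consists of variables and of rules of two kinds:

- a *weak rule* $x_1,\dots,x_w\to x'$ requires $h(x')\ge\min_i h(x_i)$;
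- a *strict rule* $x_1,\dots,x_w\Rightarrow x'$ requires $h(x')>\min_i h(x_i)$.

Here $w\ge1$, and the variables of a rule are distinct. We call $x'$ the *head* and the other variables the *body*. A *solution* is an integer assignment $h$ meeting all requirements. The *size* of the system is the number of variables plus the sum of $w-1$ over the rules.

Rules with $w=1$ do not contribute to the size. They will carry all the private data.

**Lemma 3.2.** *A system of size $s$ with $m$ rules can be translated, rule by rule, into $O(s+m)$ constraints on $2s+1$ points. The points include the variables and a point $o$, and rules with $w=1$ add no points. Moreover:*

1. *A solution with values in $[d]$ gives a satisfying tree of height at most $d$.*
2. *In any satisfying tree, possibly with additional leaves, $h(x)=\operatorname{depth}\mathrm{LCA}(x,o)$ is a solution.*

*Proof.* For a rule with $w\ge2$, put $a_1=x_1$. For $2\le i\le w$, add a new variable $a_i$ and the fan $[a_{i-1}|x_i|a_i]$. Then replace the body by $a_w$. Next, give every variable $x$ a twin $\hat x$ and add $[x|\hat x|o]$. Translate $x\to x'$ into $[x|\hat x|x']$, and translate $x\Rightarrow x'$ into $[x',o\,|\,x]$.

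(1) Extend the solution by $h(a_i)=\min_{j\le i}h(x_j)$, $h(\hat x)=h(x)$ and $h(o)=d$. Take a path $\rho_1,\dots,\rho_d$ rooted at $\rho_1$, and attach every point $a$ to $\rho_{h(a)}$. A fan holds whenever the minimum of its three values is attained at least twice, which is true of all our fans. The constraint $[x',o\,|\,x]$ holds whenever $h(x')>h(x)$. Finally, suppress nodes with one child.

(2) Define $h$ in the stated way on all points, with $h(o)=\infty$. A fan $[a|b|c]$ places $c$ below $\mathrm{LCA}(a,b)$, so $h(c)\ge\min(h(a),h(b))$, and symmetrically. This gives $h(\hat x)\ge h(x)$ and $h(a_w)\ge\min_ih(x_i)$, and then the weak rules. The strict rules follow since $[x',o\,|\,x]$ implies $h(x')>h(x)$. ∎

**Circuits.** We use the standard dual-rail encoding of circuits of fan-in at most two. A wire $\omega$ becomes two variables $\omega^0,\omega^1$, its *rails*. A gate $\omega=\phi(\omega_1,\omega_2)$ becomes the four rules $\omega_1^a,\omega_2^b\to\omega^{\phi(a,b)}$, and similarly for unary gates. Given an input to the circuit, $\omega^a$ is *true* if $\omega$ evaluates to $a$, and *false* otherwise. Two facts are immediate.

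- **(C1)** A set that is closed under the gate rules and contains the true input rails contains all true rails.
- **(C2)** A gate rule with a false head has a false rail in its body.

### 3.2 The hard system

Let $L\ge2$ be the number of *stages*, and put
$$\lambda=\lceil\log_2n\rceil,\qquad q=16L,\qquad k=q\lambda .$$
We assume $k\le n$. Then $v\in[k]^q$ has an encoding $\mathrm{enc}(v)\in\{0,1\}^k$ with $\lambda$ bits per coordinate.

Fix $G\in\mathbb F_2^{k\times8k}$ such that every nonempty sum of its rows has weight greater than $k$. By Hoeffding's inequality, a random matrix fails with probability at most $2^ke^{-9k/4}<1$. We use $G$ for the coset coding of Ozarow and Wyner (1984).

**Definition 3.3** (Valid input). An input consists of matrices $z_t\in\{0,1\}^{q\times k}$ and $y_t\in\{0,1\}^{q\times8k}$ for $t\in[L]$. It is *valid* if there are distinct *keys* $j_1,\dots,j_L\in[q]$ and vectors $v_1,\dots,v_L\in[k]^q$ such that:

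- for each $i$, the positions $v_1(i),\dots,v_L(i)$ are distinct;
- $z_t(i,u)=1$ if and only if $u=v_t(i)$ and $i\ne j_t$;
- $G\,y_t(j_t)=\mathrm{enc}(v_t)$, where $y_t(j)$ is row $j$ of $y_t$.

Thus $j_t$ is the only zero row of $z_t$. Suppose that the parties hold shares of length $k$ for every bit of a valid input. The system contains two kinds of circuits.

- For every track $i\in[q]$ and position $u\in[k]$ there is a *checker*. It takes the shares of one bit and computes that bit on a wire $O(i,u)$. All stages use the same checkers.
- For every stage $t$ there is a *decoder*. It takes the shares of $8k$ bits, computes these bits and multiplies by $G$. Its wire $D_t(i,u)$ indicates that the $i$-th block of the result encodes $u$. It also has wires $U_t(i,u)=U_{t-1}(i,u)\vee D_t(i,u)$, where $U_1=D_1$.

The other variables are $\mathsf{top}$, $\mathsf{busy}$, $g_t(i)$, $p_t(i)$, $K_t(i)$, $e_t(i,u)$ and $s_t(i,u)$. We write $g_0(i)=\mathsf{top}$. Besides the gate rules, we include the following for all $t\in[L]$, $i,j\in[q]$ and $u\in[k]$.

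- **(R1)** $g_{t-1}(i),\,e_t(i,u)\to s_t(i,u)$.
- **(R2)** $s_t(i,u)\to x$, for each input rail $x$ of checker $(i,u)$ that is true on the shares of $z_t(i,u)$.
- **(R3)** $s_t(i,u),\,O(i,u)^1\to g_t(i)$.
- **(R4)** $g_t(i)\to p_t(i)$, and $K_r(i)\to p_t(i)$ for each $r<t$.
- **(R5)** $(p_t(i))_{i\ne j}\to K_t(j)$, and $(p_t(i))_{i\in[q]}\to\mathsf{busy}$.
- **(R6)** $K_t(j)\to x$, for each input rail $x$ of decoder $t$ that is true on the shares of $y_t(j)$.
- **(R7)** $D_t(i,u)^1,\,U_{t-1}(i,u)^0\Rightarrow e_t(i,u)$, with the second variable omitted when $t=1$.
- **(R8)** $\mathsf{busy}\Rightarrow\mathsf{top}$.

Informally, $e_t(i,u)$ enables a position and $s_t(i,u)$ loads its data into the checker. The variable $g_t(i)$ says that track $i$ has passed $t$ tests, and $K_t(j)$ says that $j$ may still be the $t$-th key.

A checker has $O(k)$ gates and a decoder has $O(k^2)$. So the system has size $O(Lk^2)$ and contains $O(L^2k^2)$ rules. Only (R2) and (R6) depend on the input. Each of these rules has $w=1$ and is determined by one bit known to one party.

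**Lemma 3.4.** *In every solution and for every $t$, we have $h(K_t(j_t))\ge h(\mathsf{top})$, and $j_t$ is the unique $i$ with $h(p_t(i))<h(\mathsf{top})$.*

**Lemma 3.5.** *The system has a solution with values in $[L+2]$.*

Both proofs are in Appendix A. The first follows the witnesses $v_t(i)$ along each track. The second lets track $j_t$ leave at level $t$.

## 4 PAC learning and communication lower bounds

Let $\mu$ be the following distribution on valid inputs. Choose the keys and the vectors $v_t$ independently and uniformly, subject to the distinctness conditions. Then choose each $y_t$ uniformly subject to its linear equation.

Put $Q_0=qk/200$. In a run of a decision tree, stage $t$ is *cheap* if at most $Q_0$ bits of $(z_t,y_t)$ are read.

**Lemma 4.1.** *For every decision tree and every $t$, on an input drawn from $\mu$,*
$$\Pr[t\text{ is cheap and the output is }j_t]\le0.1,$$
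$$\Pr\Big[t\text{ is cheap and the output is }\textstyle\sum_rj_r\bmod2\Big]\le0.6 .$$

The proof is in Appendix B. A cheap run can examine only a few rows closely, and it has no indication of which row matters. The lemma leads to our main result.

**Theorem 4.2.** *There are constants $L_0,\gamma>0$ such that the following holds. If $L$ is an integer and*
$$L_0\le L\le\gamma\Big(\frac n{\log^2n}\Big)^{1/3},\qquad 0\le\varepsilon\le\frac{\gamma}{L^4\log^2n},$$
*then distributed PAC learning with error $\varepsilon$ requires $\Omega(nL)$ bits, even for targets of height at most $L+3$. The same bound holds for constructing a consistent tree.*

*Proof.* Lemma 3.2 turns the hard system into at most $m_0=O(L^4\lambda^2)$ constraints on $n_0=O(Lk^2)=O(L^3\lambda^2)$ points. For small $\gamma$ we have $k\le n_0\le n$ and $\varepsilon\le1/(4m_0)$. Let $M=\lfloor n/n_0\rfloor$.

Consider the following search problem: given $M$ valid inputs, guess all $ML$ keys so that at least half of the guesses are right. If some input is invalid, any answer is accepted.

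Given shares of these inputs, the parties build $M$ copies of the constraints on disjoint points, without communicating. Bob takes the constraints determined by his shares, and Alice takes the rest. Let $\mathcal D_A,\mathcal D_B$ be uniform on these two sets. By Lemmas 3.2 and 3.5, each copy is satisfied by a tree of height at most $L+2$. Joining these trees and the unused points at a root gives a target of height at most $L+3$.

Every constraint has mass at least $1/(2Mm_0)$. A tree of error $\varepsilon$ therefore violates at most $M/2$ constraints, and it satisfies at least half of the copies entirely. In those copies, Lemmas 3.2 and 3.4 read off all the keys. So a learner of cost $\Gamma$ solves the search problem with cost $\Gamma$.

The search problem has $N=9MLqk\le9n$ input bits, since $n_0\ge Lqk$. For large $L_0$ we have $k\ge\kappa\log N$. Lemma 2.2 then gives a randomized decision tree of depth $Q=O(\Gamma/k+1)$ that succeeds with probability at least $0.65$.

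Run it on $M$ independent inputs from $\mu$. The expected number of right guesses is at least $0.325ML$. At most $Q/Q_0$ of the $ML$ stages are not cheap. Apply Lemma 4.1 to each stage, after fixing the coins and the other copies. This gives
$$0.325ML\le0.1ML+Q/Q_0 .$$
Hence $Q=\Omega(MLqk)$, and $\Gamma=\Omega(ML^2k^2)=\Omega(nL)$. ∎

These instances have $O(nL)$ constraints. So the parties must exchange $\Omega(1)$ bits per constraint.

**Theorem 4.3.** *Deciding whether the union of Alice's and Bob's constraints is consistent requires $\Omega(n^{4/3}/\log^{2/3}n)$ bits.*

The proof, in Appendix B, adds rules that create a contradiction exactly when the sum of the keys is even.

## 5 Conclusion

Fans leave the Natarajan dimension and the order of the mistake bound unchanged, but they increase the communication needed to build a tree by a polynomial factor. Up to height about $n^{1/3}$, working level by level is optimal within a logarithmic factor. Well beyond height $\sqrt n$, it is not. We leave open the exact worst-case exponent, which lies between $4/3$ and $3/2$. Our bounds concern communication, and they do not rule out a running time near-linear in the number of constraints.

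## A Missing proofs from Section 3

In this appendix, decoder rails are called true or false with respect to the input in which each decoder $t$ receives the shares of $y_t(j_t)$. Thus $D_t(i,u)=1$ exactly when $u=v_t(i)$, and $U_t(i,u)=1$ exactly when $u\in\{v_1(i),\dots,v_t(i)\}$.

*Proof of Lemma 3.4.* Let $X_\tau=\{x:h(x)\ge\tau\}$. This set is closed under the weak rules. It also contains the head of every strict rule whose body lies in $X_{\tau-1}$.

Let $I$ consist of all true decoder rails, all $K_t(j_t)$, and all $p_t(i)$ with $i\ne j_t$. We show by induction that $I\subseteq X_\tau$ for every $\tau\le h(\mathsf{top})$. This is trivial for $\tau\le\min h$. Assume $I\subseteq X_{\tau-1}$ and $\mathsf{top}\in X_\tau$.

1. The positions $v_1(i),\dots,v_L(i)$ are distinct, so (R7) gives $e_t(i,v_t(i))\in X_\tau$ for all $t,i$.
2. Suppose $g_{t-1}(i)\in X_\tau$ and $i\ne j_t$, and put $u=v_t(i)$. Then $s_t(i,u)\in X_\tau$ by (R1). Since $z_t(i,u)=1$, (R2) and (C1) give $O(i,u)^1\in X_\tau$, and (R3) gives $g_t(i)\in X_\tau$. As $g_0(i)=\mathsf{top}$, we get $g_t(i)\in X_\tau$ whenever $i\notin\{j_1,\dots,j_t\}$.
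3. Suppose $K_r(j_r)\in X_\tau$ for all $r<t$. By step 2 and (R4), $p_t(i)\in X_\tau$ for every $i\ne j_t$. Then $K_t(j_t)\in X_\tau$ by (R5). By induction this holds for all $t$.
4. By (R6) and (C1), all true decoder rails lie in $X_\tau$.

This completes the induction. Now take $\tau=h(\mathsf{top})$. By (R8), $\mathsf{busy}\notin X_\tau$. By (R5), for each $t$ some $p_t(i)$ is outside $X_\tau$, and only $i=j_t$ is possible. ∎

*Proof of Lemma 3.5.* Say that $u$ is *used before $r$* in track $i$ if $u\in\{v_1(i),\dots,v_{r-1}(i)\}$. Let $H_0=\emptyset$. For $1\le t\le L$, let $H_t$ consist of the following variables.

- **(a)** For each $r\le t$: the variable $p_r(j_r)$, all $K_r(j)$ with $j\ne j_r$, and the false rails of decoder $r$.
- **(b)** The variables $e_r(i,u)$ and $s_r(i,u)$, if $r<t$ and $u\ne v_r(i)$, or if $r\le t$ and $u$ is used before $r$ in track $i$.
- **(c)** For each $r\le t$, with $i=j_r$:
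  - all $g_{r'}(i)$ with $r'\ge r$;
  - all $s_{r'}(i,u)$ with $r'>r$;
  - for each $u$ not used before $r$ in track $i$, the rails of checker $(i,u)$ that are false on the shares of $z_r(i,u)$.
- **(d)** The variable $\mathsf{busy}$, if $t=L$.

Let $H_{L+1}$ be $H_L$ together with all variables other than the $e$-variables, and let $H_{L+2}$ contain everything. These sets are increasing. Define $h(x)=\min\{t:x\in H_t\}$.

It suffices to check that every weak rule with head in $H_t$ has a body variable in $H_t$, and that every strict rule with head in $H_t$ has one in $H_{t-1}$. First let $t\le L$.

**Case (a).** The rules for $p_r(j_r)$ have body $g_r(j_r)$, which is in (c), or body $K_{r'}(j_r)$ with $r'<r$, which is in (a) because the keys are distinct. The rule for $K_r(j)$ with $j\ne j_r$ contains $p_r(j_r)$. A false input rail of decoder $r$ has rules only from $K_r(j)$ with $j\ne j_r$. The other false rails are covered by (C2).

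**Case (b).** The rule for $s_r(i,u)$ contains $e_r(i,u)$. The only rule for $e_r(i,u)$ is the strict rule (R7). In the first alternative of (b), $D_r(i,u)^1$ is a false rail of decoder $r\le t-1$. In the second, $U_{r-1}(i,u)^0$ is a false rail of decoder $r-1\le t-1$. Either way the body meets $H_{t-1}$.

**Case (c).** For $r'>r$, the rule for $s_{r'}(i,u)$ contains $g_{r'-1}(i)$, and every rule for $g_{r'}(i)$ contains some $s_{r'}(i,u)$. These are all in (c).

Consider the rule for $g_r(i)$ at position $u$. If $u$ is used before $r$, then $s_r(i,u)$ is in (b). Otherwise $O(i,u)^1$ is in (c), because $z_r(j_r,u)=0$.

Finally, consider a false input rail of checker $(i,u)$, where $u$ is not used before $r$. Its rules have bodies $s_{r'}(i,u)$ with $r'\ne r$. If $r'>r$, the body is in (c). If $r'<r$, then $r'<t$ and $u\ne v_{r'}(i)$, so the body is in (b). The other false rails are covered by (C2).

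**Case (d).** Every rule for $\mathsf{busy}$ contains some $p_r(j_r)$.

It remains to treat $t>L$. Every body contains a variable that is not an $e$-variable, so every body meets $H_{L+1}$. This handles all weak rules, and the strict rules for $t=L+2$. The only head of a strict rule in $H_{L+1}\setminus H_L$ is $\mathsf{top}$, and $\mathsf{busy}\in H_L$. ∎

## B Missing proofs from Section 4

*Proof of Lemma 4.1.* Condition on $(j_r,v_r,y_r)$ for all $r\ne t$. Then $j=j_t$ is uniform on a set $J$ of size $q-L+1>15q/16$. Each $v_t(i)$ is uniform on a set of size $k-L+1\ge k/2$. All these choices are independent. Assume that no query is repeated, and stop the tree without output if it tries to read more than $Q_0$ bits of stage $t$.

Define a *reference experiment* with the same $j$ and $v_t$. In it, $z_t(i,v_t(i))=1$ for every $i$, including $j$, the other entries of $z_t$ are zero, and $y_t$ is uniform. The run in this experiment is independent of $j$.

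A run *touches* row $i$ if it reads $z_t(i,v_t(i))$ or more than $k$ bits of $y_t(i)$. By the choice of $G$, its rows together with any $k$ distinct unit vectors are linearly independent. Hence any $k$ bits of $y_t(j)$ are uniform in the real experiment too. It follows that, for fixed $j$ and $v_t$, a run that does not touch $j$ has the same probability in both experiments. So the probability of any event determined by $j$ and the run differs between the experiments by at most
$$\delta=\Pr\nolimits_{\rm ref}[\text{the run touches }j].$$

We count the touched rows in the reference experiment.

- At most $Q_0/k$ rows of $y_t$ receive more than $k$ queries.
- At most $4Q_0/k$ rows of $z_t$ receive more than $k/4$ queries.
- Each of the first $k/4$ queries to a row of $z_t$ finds its one with conditional probability at most $4/k$. Such queries find at most $4Q_0/k$ ones in expectation.

Since $j$ is independent of the set of touched rows,
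$$\delta\le\frac{9Q_0/k}{|J|}\le0.048 .$$
In the reference experiment, the output equals $j$ with probability at most $1/|J|\le1/31$. It equals the parity of the sum of the keys with probability at most $(q/2)/|J|\le8/15$. Adding $\delta$ gives both bounds. ∎

*Proof of Theorem 4.3.* Take one copy of the hard system with $L=\lfloor\gamma(n/\log^2n)^{1/3}\rfloor$, for a small constant $\gamma$. Add a circuit computing $\pi=\pi_1\oplus\dots\oplus\pi_L$, and the rules
$$K_t(j)\to\pi_t^{\,j\bmod2}\quad(t\in[L],\ j\in[q]),\qquad \pi^0\to\mathsf{busy}.$$
The translation still uses at most $n$ points.

Suppose $\sum_tj_t$ is even. Then Lemma 3.4 and (C1) give $h(\mathsf{busy})\ge h(\pi^0)\ge h(\mathsf{top})$ in any solution, contradicting (R8).

Suppose the sum is odd. Evaluate the new circuit on $\pi_t=j_t\bmod 2$. In the proof of Lemma 3.5, add its false rails to $H_L$ and all its rails to $H_{L+1}$. A false input rail has rules only from $K_t(j)$ with $j\ne j_t$, the gates are covered by (C2), and $\pi^0$ is false. So the system has a solution.

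By Lemma 3.2, deciding consistency therefore computes the parity of the sum of the keys. Lemma 2.2 turns a protocol of cost $\Gamma$ into a randomized decision tree of depth $Q=O(\Gamma/k+1)$ with success probability at least $0.65$. By Lemma 4.1, each stage fails to be cheap with probability at least $0.05$. Hence $Q\ge0.05LQ_0$, and
$$\Gamma=\Omega(L^2k^2)=\Omega(L^4\log^2n)=\Omega(n^{4/3}/\log^{2/3}n).\qquad∎$$

## C Protocols

Let $A$ and $B$ be the parties' constraints, and let $C=A\cup B$. We first restate the top-down procedure in terms of partitions. The merges below correspond to the edges and $t$-extensions of Avdiukhin et al. (2023).

A partition of $S\subseteq V$ *respects* $C$ if the following hold for the constraints whose three points lie in $S$:

- for each $[a,b\,|\,c]$, the points $a,b$ share a block;
- each fan meets either one block or three.

A violated condition identifies two blocks that every respecting coarsening must merge. Performing such *forced merges* from the singletons yields the finest respecting partition $P_C(S)$. Starting from any refinement of $P_C(S)$ yields the same result. A party can announce a forced merge in $O(\log n)$ bits.

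A respecting partition restricts to a respecting partition of any subset. So for $S'\subseteq S$, every block of $P_C(S')$ lies within a block of $P_C(S)$.

The *canonical tree* has root $V$. The children of a node $S$ are the blocks of $P_C(S)$, unless $P_C(S)=\{S\}$, in which case $S$ is a leaf.

A tree satisfies $C$ exactly when the partition at each of its nodes respects $C$. Hence the canonical tree satisfies $C$ if all its leaves are singletons. Conversely, let $T$ satisfy $C$ and let $|S|\ge2$. The partition at the LCA of $S$ in $T$ restricts to a nontrivial respecting partition of $S$. So all canonical leaves are singletons. By induction, a canonical node of depth $\ell$ also lies within a cluster of $T$ of depth at least $\ell$. Thus the canonical tree decides consistency, and it has minimum height when $C$ is consistent.

A *partial tree* is a rooted tree of sets with root $V$, in which the children of each internal node partition it into at least two parts.

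**Lemma C.1.** *Given a partial tree known to both parties, they can compute $P_C(S)$ at all its nodes with $O(n\log n)$ bits. Moreover, some $C'\subseteq C$ with $|C'|\le n-1$ has $P_{C'}(S)=P_C(S)$ at all these nodes.*

*Proof.* Process the nodes bottom-up. Start from singletons at a leaf, and from the union of the partitions computed for the children at an internal node. This starting partition refines $P_C(S)$, so forced merges complete it. There are fewer than $2n$ nodes and at most $n-1$ merges in total. Let $C'$ contain one constraint responsible for each merge. The same computation is valid for $C'$. ∎

**Theorem C.2.** *If $C$ is satisfied by a tree of height $d$, the parties can construct a satisfying tree with $O(nd\log n)$ bits.*

*Proof.* Computing $P_C(S)$ from singletons costs $O(|S|\log n)$ bits. The canonical tree has height at most $d$, and the nodes on each level are disjoint. ∎

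**Theorem C.3.** *Without fans, constructing a consistent binary tree takes $\Theta(n\log n)$ bits.*

*Proof.* Without fans, $P_C(S)$ consists of the connected components of a graph. It is therefore the finest common coarsening of $P_A(S)$ and $P_B(S)$. Going top-down, the parties announce these two partitions at each canonical node.

If $S$ has parent $S^+$, then $S$ is a union of blocks of $P_A(S^+)$, and $P_A(S)$ refines these blocks. Over the whole run, Alice thus describes one sequence of at most $n-1$ splits of a block into two, starting from $V$. Splitting a block of size $m$ into sizes $a$ and $m-a$ costs $\log_2\binom ma+O(\log n)$ bits. The product of these binomial coefficients telescopes to at most $n!$. So Alice sends $O(n\log n)$ bits, and so does Bob. Any binary refinement of the canonical tree satisfies $C$.

For the lower bound, give Alice all triplets of a uniformly random binary tree. They determine the tree, and there are $(2n-3)!!$ choices. With its coins fixed, a protocol of cost $\Gamma$ has at most $2^\Gamma$ outputs. Hence $\Gamma=\Omega(n\log n)$. ∎

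**Theorem C.4.** *The canonical tree can be computed deterministically with $O(n^{3/2}\log^2n)$ bits.*

*Proof.* Let $\sigma=\lceil\sqrt n\rceil$. For $|S|>2\sigma$, call a partition of $S$ *lopsided* if one block contains all but at most $\sigma$ points. The points outside that block are its *outliers*. Call $S$ *hard* if $|S|>2\sigma$ and $P_C(S)$ is not lopsided.

A point lies outside the largest child of at most $\log_2n$ of its ancestors. Hence the canonical tree has at most $(n/\sigma)\log_2n$ hard nodes.

An *expert* is a pair $(A',B')$ of sets of at most $n$ constraints each. There are $2^{O(n\log n)}$ experts. The *true expert* is $(C'\cap A,\,C'\cap B)$, where $C'$ is given by Lemma C.1 for the canonical tree. The parties maintain a common set $\mathcal E$, initially containing all experts.

**Guessing a split.** If $|S|\le2\sigma$, the procedure $\mathrm{Guess}(S)$ computes $P_C(S)$ directly. Otherwise it does the following, stopping if $\mathcal E$ becomes empty.

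1. Delete the experts for which $P_{A'\cup B'}(S)$ is not lopsided.
2. If some lopsided partition of $S$ respects $A$ but fails to respect $A'$ for at least a quarter of $\mathcal E$, Alice sends it and those experts are deleted. Bob does the same with $B$ and $B'$. Repeat until neither party has such a partition.
3. Let $W$ be the set of points that are outliers of $P_{A'\cup B'}(S)$ for at least half of $\mathcal E$. Start from the block $S\setminus W$ and the singletons of $W$, perform all merges forced by $C$, and return the result.

By averaging, $|W|\le2\sigma$. Each message in step 2 has $O(\sigma\log n)$ bits, and the rest of the call costs $O(\sigma\log n)$ bits.

We claim that if $S$ is canonical and not hard, and the true expert is in $\mathcal E$, then the true expert survives and the call returns $P=P_C(S)$. This is clear for $|S|\le2\sigma$, so assume $|S|>2\sigma$. The true expert survives step 1 because its partition is $P$. It survives step 2 because its two sets are contained in $A$ and $B$.

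Now $P$ is lopsided and respects both $A$ and $B$. When step 2 ends, $P$ therefore respects $A'\cup B'$ for more than half of $\mathcal E$. For each such expert, $P_{A'\cup B'}(S)$ refines $P$. Its large block has more than $\sigma$ points, so it lies within the large block of $P$. Hence all outliers of $P$ belong to $W$. The starting partition in step 3 thus refines $P$, which proves the claim.

**Checking the guesses.** The parties grow a partial tree top-down using $\mathrm{Guess}$. They pause, possibly between two messages of a call, when the tree is finished, when $\mathcal E$ is empty, or when at least $n\log_2n$ bits have been sent since the last pause. At a pause they apply Lemma C.1, which reveals which current nodes are hard.

If no call since the last pause was made at a hard node, they resume, or stop if the tree is finished. Otherwise they *roll back*. They take the first such node $S$, restore the tree and $\mathcal E$ to their state just before that call, give $S$ the children $P_C(S)$, and resume.

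By the claim, after every pause the partial tree is a top part of the canonical tree and $\mathcal E$ contains the true expert. So the output is correct.

**Cost.** The work that is never rolled back consists of fewer than $2n$ calls. These contain $O(n\log n)$ messages of step 2 in total, since each message deletes a quarter of $\mathcal E$. This work costs $O(n\sigma\log^2n)$ bits.

Each period between pauses costs $O(n\log n)$ bits, including the check. A period that ends in a rollback settles a new hard canonical node. Every other period, except the last, contains at least $n\log_2n$ bits of work that is kept. The total cost is therefore
$$O\Big(n\sigma\log^2n+\frac{n\log n}{\sigma}\cdot n\log n\Big)=O(n^{3/2}\log^2n).\qquad∎$$
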